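# Max-Min Fair Allocation with Fractionally Subadditive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-min fair allocation of $m$ indivisible goods among $n$ agents with fractionally subadditive (XOS) utilities. Our main result is a constant factor rounding theorem. For every lottery over allocations, and more generally every solution of the configuration LP, there is a single allocation that gives each agent at least one quarter of its expected utility, less its utility for one good. The fraction $1/4$ cannot be replaced by anything larger than $1/2$. Given the fractional solution and a clause oracle, a Las Vegas algorithm achieves the fraction $1/15$ in expected polynomial time.

We apply the theorem to XOS instances in which all agents who value a good positively agree on its value as a singleton. Using demand and clause oracles, we obtain a 50 approximation for these instances in expected polynomial time, and an 11.66 approximation with polynomially many queries and unbounded computation. The existence proof uses the Marcus–Spielman–Srivastava solution of the Kadison–Singer problem. The algorithm is elementary.

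**Keywords:** Fair Allocation, Santa Claus Problem, XOS Utilities, Configuration LP, Kadison–Singer Problem, Resampling

## 1 Introduction

It is much easier to divide indivisible goods fairly in expectation than to divide them fairly once. A basic question about max-min allocation (MMA) is therefore how much each agent must lose when a fractional solution is replaced by an integral one.

For additive utilities the answer is one good. Golovin [12] and Bezáková and Dani [3], building on work in scheduling [14, 18], showed how to round a fractional allocation so that no agent loses more than its most valuable good. Chekuri, Kulkarni, Mehta, and Vondrák [6] recently extended this approach to submodular utilities. When all goods are small relative to the optimum, they guarantee every agent nearly a $1-1/e$ fraction of it. For these two classes, then, any super-constant loss is due to big goods.

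Golovin proposed the Big Goods/Small Goods model and the more general value derived model as places to study big goods. The latter is now called the restricted Santa Claus problem. Bansal and Sviridenko [2] attacked it with the configuration LP, and Feige [9] proved that this LP has constant integrality gap. A $4+\epsilon$ approximation [8] and a gap of at most $3.4$ [4] are now known. Bamas, Garg, and Rohwedder [1] considered the restricted problem for a submodular function. They obtained a ratio doubly logarithmic in the instance size, by rounding fractional matchings in hypergraphs whose edges each carry their own weights. Without the restriction, the configuration LP has gap $\Omega(\sqrt n)$ even for additive utilities [2]. In that setting, polynomial time algorithms achieve a ratio of $n^\epsilon$ for additive utilities [5], and an $O(\sqrt n)$ approximation is known for subadditive utilities [7].

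In this paper we consider XOS utilities, which are maxima of additive functions called clauses. This class strictly contains the monotone submodular functions. For XOS utilities, constant factors are known for total welfare [10] and for maximin shares [11]. Neither result gives every agent a fraction of an arbitrary fractional solution in a single outcome.

There is an obstacle here even if the goods are divisible. An additive agent can add up slivers of many different bundles, but an XOS agent may have to commit to one bundle. If all agents commit independently at random, some of them will find their bundles heavily contested. The bundles may differ arbitrarily in size, so one choice can affect arbitrarily many others. We show that this obstacle costs only a constant factor.

**Summary of Results.** Let $\mu_a$ be the utility of agent $a$ in a fractional solution, and let $h_a$ be its largest utility for a single good in that solution. For XOS utilities we prove that some allocation gives every agent at least $\mu_a/4-h_a$. Using a clause oracle, we can find one giving every agent at least $\mu_a/15-h_a$ in expected polynomial time (Theorem 2). With a demand oracle as well, this yields a constant approximation for all XOS instances whose goods are sufficiently small relative to the optimum (Corollary 1). It also replaces the doubly logarithmic loss in the hypergraph rounding problem of [1] by a constant.

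We then allow goods of any size, provided that the agents who want a good agree on its singleton value. They may disagree arbitrarily about larger sets. For these instances we give a 50 approximation using demand and clause oracles (Theorem 4). To our knowledge, no constant factor was previously known for XOS utilities in either setting.

We do not determine the best rounding constant. An example shows that it is at most $1/2$ (Theorem 1), so the submodular bound $1-1/e$ does not extend to XOS utilities.

We give two proofs of the rounding theorem. The first represents a bundle by the entrywise square root of its clause. The LP constraints then imply the hypothesis of the theorem of Marcus, Spielman, and Srivastava [15], and a Perron vector turns its conclusion into an allocation. The second ranks the claimants of each good by their normalized value for it. Under this ranking, the harm that a bundle causes and the harm that it suffers are both bounded in expectation. A resampling procedure then bounds the harm to every agent. The ranking is related to the ordering of bundles by size in [1]. The resampling follows the partial resampling idea of Harris and Srinivasan [13], and its analysis adapts those of Moser and Tardos [16] and Pegden [17].

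**Organization.** Section 2 describes the limits of rounding. Section 3 proves the rounding theorem, and Section 4 treats big goods. Proofs of the standard auxiliary lemmas are in Appendix A.

**Notation and Definitions.** We write $\mathcal A$ for the $n$ agents and $\mathcal G$ for the $m$ goods. Agent $a$ has a monotone utility $u_a:2^{\mathcal G}\to\mathbb N$ with $u_a(\emptyset)=0$, and $u_{ag}:=u_a(\{g\})$. An allocation $\pi$ gives the agents disjoint sets of goods. Leftover goods may be assigned arbitrarily. We let $\mathsf{OPT}:=\max_\pi\min_a u_a(\pi(a))$.

**Definition 1.** *A utility $u_a$ is XOS if there is a finite family of nonnegative additive functions, its clauses, such that $u_a(S)$ is the maximum of $c(S)$ over the clauses $c$. Given $S$, a clause oracle returns a clause attaining this maximum. Given nonnegative prices on the goods, a demand oracle returns a set maximizing utility minus price.*

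All numerical data are rational, and polynomial bounds may depend on their bit length. When the clauses are listed explicitly, both oracles can be implemented in polynomial time.

**Definition 2.** *A fractional allocation of load $\ell\ge1$ is a nonnegative vector $(x_{aS})$ satisfying*
$$\sum_S x_{aS}\le1\quad\forall a\in\mathcal A,\qquad\qquad \sum_a\sum_{S\ni g}x_{aS}\le\ell\quad\forall g\in\mathcal G. \tag{1}$$
*It is given by listing its nonzero entries. We set $\mu_a:=\sum_Sx_{aS}u_a(S)$. We let $h_a$ be the maximum of $u_{ag}$ over the goods $g$ lying in some $S$ with $x_{aS}>0$, or zero if there are none.*

Every lottery over allocations gives a fractional allocation of load 1, in which $x_{aS}$ is the probability that $a$ receives $S$.

## 2 Limits of Rounding

A rounding theorem needs a term for single goods: if $n$ agents want the same one good, all but one of them get nothing. For XOS utilities a multiplicative loss is also unavoidable, and for monotone utilities no constant is possible.

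**Theorem 1.** *For every $\gamma>1/2$ and $B\ge0$, there are an XOS instance and a lottery such that every allocation gives some agent $a$ less than $\gamma\mu_a-Bh_a$. For general monotone utilities, the same holds for every $\gamma>0$.*

*Proof.* Partition the goods into $n-1$ blocks of $N$ goods each. Every agent values a set at the size of its largest intersection with a block. Giving the blocks to distinct random agents yields $\mu_a=N(n-1)/n$ and $h_a=1$. An agent with utility above $N/2$ owns a strict majority of some block, so at most $n-1$ agents can have such a utility. Take $n$ and then $N$ sufficiently large.

For the second claim, arrange four goods in a $2\times2$ grid. One agent has utility 1 if it owns a whole row, the other has utility 1 if it owns a whole column, and both have utility 0 otherwise. Giving everything to a random agent yields $\mu_a=1/2$ and $h_a=0$. Every allocation leaves one of the agents with utility 0. □

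## 3 XOS Max-Min Allocation Via LP Rounding

The following is our main result.

**Theorem 2.** *Let $x$ be a fractional allocation of load $\ell$ among agents with XOS utilities.*

*(i) There is an allocation $\pi$ such that, for every agent $a$,*
$$u_a(\pi(a))\ \ge\ \frac{\mu_a}{(1+\sqrt\ell)^2}-h_a.$$

*(ii) Given $x$, a clause oracle, and a rational $\beta\in(0,1)$, a Las Vegas algorithm finds in expected polynomial time an allocation $\pi$ such that, for every agent $a$,*
$$u_a(\pi(a))\ \ge\ \frac{\mu_a}{R}-h_a,\qquad\text{where } R:=\frac{8\ell}{1-\beta}+\frac1\beta .$$

For $\ell=1$ and $\beta=1/4$, the two denominators are $4$ and $44/3<15$. For $\ell=2$ and $\beta=1/5$, they are $3+2\sqrt2$ and $25$.

### 3.1 The LP, and a Reduction to Shares

Consider the LP that maximizes $\min_a\mu_a$ subject to (1) with $\ell=1$. Its value is at least $\mathsf{OPT}$. With demand and clause oracles, an optimal solution of polynomial support can be found in polynomial time (Appendix A). Theorem 2 thus gives the following extension of [12, Lemma 3].

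**Corollary 1.** *For XOS utilities with demand and clause oracles, one can find in expected polynomial time an allocation giving every agent $a$ utility at least $\mathsf{OPT}/15-\max_gu_{ag}$. In particular, this is a 30 approximation if $u_{ag}\le\mathsf{OPT}/30$ for all $a$ and $g$.*

We now set up the proof of Theorem 2. Agents with $\mu_a=0$ may be ignored. An *option* of agent $a$ is a pair $C=(a,S)$ with $x_{aS}>0$ and $u_a(S)>0$. We write $x_C:=x_{aS}$, and we write $g\in C$ when $g\in S$. Fix a clause $c$ of $a$ with $c(S)=u_a(S)$, and define
$$w_C(g):=\begin{cases}c(g)/\mu_a& g\in S,\\ 0& g\notin S,\end{cases}\qquad\qquad V_C:=\sum_gw_C(g)=\frac{u_a(S)}{\mu_a}.$$
Let $\mathcal O_a$ be the set of options of $a$. Then
$$\sum_{C\in\mathcal O_a}x_C\le1,\qquad\sum_{C\in\mathcal O_a}x_CV_C=1,\qquad\sum_{C\ni g}x_C\le\ell. \tag{2}$$

A *selection* consists of one option $C_a\in\mathcal O_a$ for each agent. *Shares* are numbers $s_{ag}\ge0$ with $\sum_as_{ag}\le1$ for every good $g$. Once a selection is fixed, each agent has a single clause and additive rounding applies.

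**Lemma 1** (additive rounding [3, 12, 18]). *Given a selection and shares with $\sum_gw_{C_a}(g)s_{ag}\ge\gamma$ for all $a$, one can compute in polynomial time an allocation with $u_a(\pi(a))\ge\gamma\mu_a-h_a$ for all $a$.*

It therefore suffices to find a good selection and good shares.

### 3.2 Rounding Within a Factor of Four

We use the following theorem.

**Theorem 3** (Marcus, Spielman, and Srivastava [15, Theorem 1.4]). *Let $\epsilon>0$, and let $v_1,\dots,v_k$ be independent random vectors in $\mathbb C^m$ with finite support. Suppose that $\sum_i\mathbb E\,v_iv_i^*=I$ and that $\mathbb E\|v_i\|^2\le\epsilon$ for all $i$. Then with positive probability $\|\sum_iv_iv_i^*\|\le(1+\sqrt\epsilon)^2$.*

The hypothesis may be weakened to $\sum_i\mathbb E\,v_iv_i^*\preceq I$. Indeed, the difference can be filled by finitely many deterministic vectors of squared norm at most $\epsilon$, and removing these vectors afterwards cannot increase the norm.

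Associate with each option $C$ the nonnegative vector $v_C\in\mathbb R^{\mathcal G}$ given by
$$v_C(g):=\frac{\sqrt{w_C(g)}}{V_C}.$$
Note that $\|v_C\|^2=1/V_C$.

**Lemma 2.** *There is a selection whose Gram matrix $G_{ab}:=\langle v_{C_a},v_{C_b}\rangle$ has norm at most $(1+\sqrt\ell)^2$.*

*Proof.* Let each agent $a$ independently choose $C\in\mathcal O_a$ with probability $x_CV_C$. By (2) this is a probability distribution, and
$$\mathbb E\|v_{C_a}\|^2=\sum_{C\in\mathcal O_a}x_C\le1.$$
For any $y\in\mathbb R^{\mathcal G}$, the Cauchy–Schwarz inequality gives
$$\sum_a\mathbb E\langle v_{C_a},y\rangle^2=\sum_C\frac{x_C}{V_C}\Big(\sum_{g\in C}\sqrt{w_C(g)}\,y_g\Big)^2\le\sum_Cx_C\sum_{g\in C}y_g^2\le\ell\|y\|^2 .$$
Apply Theorem 3 to the vectors $v_{C_a}/\sqrt\ell$ with $\epsilon=1/\ell$. Some selection satisfies
$$\Big\|\sum_av_{C_a}v_{C_a}^{\mathsf T}\Big\|\le\ell\,(1+1/\sqrt\ell)^2=(1+\sqrt\ell)^2.$$
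This matrix has the same nonzero eigenvalues as $G$. □

**Lemma 3.** *If the Gram matrix $G$ of a selection has norm at most $K$, then there are shares with $\sum_gw_{C_a}(g)s_{ag}\ge1/K$ for every $a$.*

*Proof.* Abbreviate $v_{C_a}$, $w_{C_a}$, $V_{C_a}$ to $v_a$, $w_a$, $V_a$. The matrix $G$ is symmetric and entrywise nonnegative. Taking a Perron vector on each of its irreducible diagonal blocks gives a strictly positive vector $\lambda$ with $G\lambda\le K\lambda$ entrywise. Define
$$P_g:=\sum_b\lambda_bv_b(g),\qquad s_{ag}:=\frac{\lambda_av_a(g)}{P_g},$$
with $s_{ag}:=0$ when $P_g=0$. These are shares.

Fix $a$, and let the sums below range over the goods with $v_a(g)>0$. We have $w_a(g)=V_a^2v_a(g)^2$ and $\sum_gv_a(g)P_g=(G\lambda)_a$. By Cauchy–Schwarz,
$$\sum_gw_a(g)s_{ag}=\lambda_aV_a^2\sum_g\frac{v_a(g)^3}{P_g}\ \ge\ \lambda_aV_a^2\,\frac{\big(\sum_gv_a(g)^2\big)^2}{\sum_gv_a(g)P_g}=\frac{\lambda_a}{(G\lambda)_a}\ \ge\ \frac1K .\qquad\square$$

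*Proof of Theorem 2(i).* Combine Lemmas 2, 3, and 1. □

Only the clauses of the options enter this proof. The allocation can thus be found with one clause query per option, by trying every selection and solving a linear program for the shares.

### 3.3 A Polynomial Time Algorithm

Discard all options with $V_C<\beta$. For the rest of this section, $\mathcal O_a$ denotes the remaining options of $a$. By (2),
$$m_a:=\sum_{C\in\mathcal O_a}x_CV_C\ge1-\beta.$$
Give each $C\in\mathcal O_a$ a *probability* $p_C:=x_CV_C/m_a$ and a *width* $d_C:=1/V_C$. With $L:=\ell/(1-\beta)$, we have
$$d_C\le\frac1\beta,\qquad d_C\sum_gw_C(g)=1,\qquad\sum_{C\ni g}p_Cd_C\le L. \tag{3}$$

For each good $g$, rank the options containing $g$ in decreasing order of $w_C(g)$, breaking ties in a fixed way. Write $C'\succ_gC$ if both options contain $g$ and $C'$ comes first. For options $C$ and $C'$ of different agents, define the *harm* that $C$ suffers from $C'$ as
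$$M(C,C'):=d_Cd_{C'}\sum_{g:\ C'\succ_gC}w_C(g).$$
For options of the same agent, set $M(C,C'):=0$.

Any ranking would bound the expected harm that an option suffers. This ranking also bounds the expected harm that it causes.

**Lemma 4.** *For every option $C$,*
$$\sum_{C'}p_{C'}\big(M(C,C')+M(C',C)\big)\le L .$$

*Proof.* Let $C$ and $C'$ belong to different agents. Each good $g$ that they have in common contributes to exactly one of $M(C,C')$ and $M(C',C)$. Its contribution is
$$d_Cd_{C'}\min\{w_C(g),w_{C'}(g)\}\le d_Cd_{C'}w_C(g).$$
The sum in the lemma is therefore at most $d_C\sum_gw_C(g)\sum_{C'\ni g}p_{C'}d_{C'}$, which is at most $L$ by (3). □

For the current selection, let $D_a:=\sum_bM(C_a,C_b)$ be the total harm to agent $a$.

**Algorithm:** SELECT()

> Draw $C_a$ from $(p_C)_{C\in\mathcal O_a}$, independently for each agent $a$.
>
> **while** some agent has total harm greater than $4L$
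>
> &emsp;Let $a$ be the first such agent.
>
> &emsp;Choose an agent $b$ with probability $M(C_a,C_b)/D_a$.
>
> &emsp;Draw $C_a$ and $C_b$ afresh, independently.

Each iteration resamples only two agents, however many contributed to the harm.

**Lemma 5.** *The expected number of iterations of* SELECT() *is at most $n/2$.*

*Proof.* Label each iteration with the ordered pair $(C_a,C_b)$ that it replaces. We say that the label *involves* the agents $a$ and $b$. Give a label $e=(C,C')$ the weight
$$q(e):=p_C\,p_{C'}\,\frac{M(C,C')}{4L}.$$
By Lemma 4, for every agent $a$,
$$\sum_{e\text{ involving }a}q(e)\le\frac14. \tag{4}$$

*Witness trees.* For each iteration, build a rooted labelled tree as follows. Begin with a root carrying the label of that iteration, and scan the earlier iterations from latest to earliest. If the scanned iteration shares an agent with some node of the tree, attach it as a child of a deepest such node, breaking ties by a fixed rule. Otherwise skip it.

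If two nodes share an agent, the one from the earlier iteration is strictly deeper. Hence the tree is *proper*, meaning that every child shares an agent with its parent and that nodes of equal depth share no agent. Moreover, if a node involves $a$, then every earlier iteration involving $a$ appears in the tree.

Different iterations give different trees. Indeed, if their root labels agree and involve $a$, then the later tree has more nodes involving $a$. It therefore suffices to bound the expected number of proper trees that occur.

*The probability of a tree.* Fix a proper tree $\tau$. We claim that it occurs with probability at most the product of $q(e)$ over the labels $e$ of its nodes.

Draw in advance an infinite independent sequence $C_a^0,C_a^1,\dots$ of options for each agent, and let the algorithm read its samples from these sequences. For a node $\nu$ involving $a$, let $r_a(\nu)$ be the number of strictly deeper nodes involving $a$. If $\tau$ occurs, this is exactly the number of times that $a$ was resampled before the iteration corresponding to $\nu$. So a node $\nu$ with label $(C,C')\in\mathcal O_a\times\mathcal O_b$ requires
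$$C_a^{r_a(\nu)}=C\qquad\text{and}\qquad C_b^{r_b(\nu)}=C'.$$
Since $\tau$ is proper, different nodes refer to different entries of the sequences. All these requirements hold with probability $\prod_\nu p_Cp_{C'}$.

Condition on sequences that meet the requirements. The only remaining randomness is in the choices of the second agents. Define the *trial* of $\nu$ to be the iteration, if any, whose first agent is $a$ and in which $a$ holds entry number $r_a(\nu)$. There is at most one such iteration, because it resamples $a$. Different nodes have different trials. The trial *succeeds* if the chosen second agent holds $C'$. Given the history before the trial, this has probability at most
$$\sigma_\nu:=\min\{1,\ M(C,C')/(4L)\}.$$

Let $Z_\nu$ equal $\sigma_\nu$ until the trial of $\nu$ takes place, and the indicator of its success afterwards. Each iteration changes at most one $Z_\nu$, and does not increase it in conditional expectation. Thus $\prod_\nu Z_\nu$ is a nonnegative supermartingale. If $\tau$ occurs, all trials succeed and this product reaches 1. That has probability at most $\prod_\nu\sigma_\nu$, which proves the claim.

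*Summing over trees.* Let $F_k(e)$ be the total weight of the proper trees with root label $e$ and height at most $k$, where the weight of a tree is the product of the weights of its labels. We show by induction that $F_k(e)\le4q(e)$. Clearly $F_0(e)=q(e)$.

Suppose that $e$ involves $a$ and $b$. Every child of the root involves $a$ or $b$, and at most one child involves each of them. Hence
$$F_{k+1}(e)\le q(e)\Big(1+\sum_{e'\text{ involving }a}F_k(e')\Big)\Big(1+\sum_{e'\text{ involving }b}F_k(e')\Big)\le4q(e),$$
by the induction hypothesis and (4).

The expected number of iterations is therefore at most $4\sum_eq(e)$. Each label involves two agents, so (4) gives $\sum_eq(e)\le n/8$. □

It remains to turn bounded harm into shares.

**Lemma 6.** *Suppose that a selection has $D_a\le4L$ for all $a$, and let $R=8L+1/\beta$. Then one can compute in polynomial time shares with $\sum_gw_{C_a}(g)s_{ag}\ge1/R$ for every $a$.*

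*Proof.* Write $d_a$ and $w_a$ for $d_{C_a}$ and $w_{C_a}$. For each good $g$, lay the selected options containing $g$ along $[0,\infty)$ in order of rank, giving each an interval whose length is its width. The interval of $a$ begins at
$$t_{ag}:=\sum_{b:\ C_b\succ_gC_a}d_b .$$
Let $s_{ag}$ be the integral over this interval of
$$f(t):=\frac2R\max\Big\{0,\ 1-\frac tR\Big\},$$
and let $s_{ag}:=0$ if $g\notin C_a$. The intervals are disjoint and $\int_0^\infty f=1$, so these are shares. Since $f(t)\ge\frac2R(1-\frac tR)$ everywhere, for $g\in C_a$ we have
$$s_{ag}\ge\frac{2d_a}R\Big(1-\frac{t_{ag}+d_a/2}R\Big).$$
Now $d_a\sum_gw_a(g)=1$ and $d_a\sum_gw_a(g)t_{ag}=D_a$. Also $D_a+d_a/2\le4L+1/(2\beta)=R/2$. Therefore
$$\sum_gw_a(g)s_{ag}\ge\frac2R\Big(1-\frac{D_a+d_a/2}R\Big)\ge\frac1R.\qquad\square$$

*Proof of Theorem 2(ii).* Run SELECT(), which takes expected polynomial time by Lemma 5. On termination $D_a\le4L$ for every $a$. Apply Lemma 6 and then Lemma 1. □

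## 4 Big Goods/Small Goods Max-Min Allocation

We now remove the assumption that goods are small. In its place we assume that the agents roughly agree on which goods are big.

**Definition 3.** *An instance has spread at most $\rho\ge1$ if $u_{bg}\le\rho\,u_{ag}$ for all agents $a,b$ and all goods $g$ with $u_{ag}>0$.*

Spread 1 means that $u_{ag}\in\{0,v(g)\}$ for some function $v$. It covers the Big Goods/Small Goods and value derived models of [12]. It also covers the restricted utilities $u_a(S)=f(S\cap\Gamma_a)$ of [1], where $f$ may now be any XOS function. The condition constrains only singletons, so the agents need not share a function $f$.

**Theorem 4.** *Consider MMA with XOS utilities of spread at most $\rho$, given by demand and clause oracles. There is a $25(1+\rho)$ approximation running in expected polynomial time. There is also a $(3+2\sqrt2)(1+\rho)$ approximation using polynomially many queries and unbounded computation. For $\rho=1$, these ratios are $50$ and $6+4\sqrt2<11.66$.*

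Let $\alpha$ be $25$ for the first claim and $3+2\sqrt2$ for the second. Fix a target $T>0$, and set
$$\theta:=\frac{T}{\alpha(1+\rho)}.$$
Call a good $g$ *big* if $\max_au_{ag}\ge\rho\theta$, and *small* otherwise. A big good is worth at least $\theta$ to every agent who values it positively.

The system $LP(T)$ has a variable $y_{ag}$ for each big good $g$ with $u_{ag}>0$, a variable $x_{aS}$ for each set $S$ of small goods, and a variable $z_a$ for each agent. All variables are nonnegative.
$$\begin{array}{ll}
\sum_gy_{ag}+z_a=1, & \forall a\in\mathcal A\\[2pt]
\sum_Sx_{aS}\le z_a, & \forall a\in\mathcal A\\[2pt]
\sum_Sx_{aS}u_a(S)\ge Tz_a, & \forall a\in\mathcal A\\[2pt]
\sum_ay_{ag}\le1, & \forall\text{ big }g\\[2pt]
\sum_a\sum_{S\ni g}x_{aS}\le1, & \forall\text{ small }g
\end{array}$$

**Lemma 7.** *If $T\le\mathsf{OPT}$, then $LP(T)$ is feasible.*

*Proof.* Fix an optimal allocation. If $a$ holds a big good that it values positively, choose one such good $g$ and set $y_{ag}=1$. Otherwise every clause of $a$ vanishes on the big goods that it holds, so its set $S$ of small goods has utility at least $T$. In that case set $z_a=x_{aS}=1$. Set all other variables to zero. □

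The next lemma is the clustering step of Bansal and Sviridenko.

**Lemma 8** ([2]). *Given a solution of $LP(T)$, one can compute in polynomial time disjoint groups of agents with the following properties.*

1. *Each group $Q$ has $z(Q):=\sum_{a\in Q}z_a\ge1/2$.*
2. *Whichever agent is removed from each group, all remaining agents of $\mathcal A$ can be matched to distinct big goods that they value positively.*

Each group now needs only one of its members to be satisfied with small goods. A maximum of XOS functions is again XOS, so we can treat the group as a single agent.

**Algorithm:** BIG-SMALL-ALLOCATE($T$)

> Solve $LP(T)$ and form the groups of Lemma 8.
>
> **for** each group $Q$, set $U_Q(S):=\max_{a\in Q}u_a(S)$ and $X_{QS}:=\sum_{a\in Q}x_{aS}/z(Q)$.
>
> Round $X$ by Theorem 2 with $\ell=2$ (and $\beta=1/5$ in part (ii)), obtaining disjoint sets $S_Q$ of small goods.
>
> **for** each group $Q$, give $S_Q$ to a member who values it most.
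>
> Match all other agents to big goods that they value positively.

**Lemma 9.** *If $LP(T)$ is feasible, this algorithm gives every agent utility at least $\theta$.*

*Proof.* Each $U_Q$ is XOS, and a clause query for it is answered by querying the members of $Q$. The second constraint of $LP(T)$ gives $\sum_SX_{QS}\le1$. The last constraint and $z(Q)\ge1/2$ show that $X$ has load 2. The third constraint gives $\sum_SX_{QS}U_Q(S)\ge T$. Every small good is worth less than $\rho\theta$ to every group. Theorem 2 therefore yields
$$U_Q(S_Q)\ge\frac T\alpha-\rho\theta=\theta .$$
So one member of each group receives at least $\theta$. By Lemma 8, every other agent receives a big good that it values positively, and hence at least $\theta$. □

*Proof of Theorem 4.* Perform a binary search on integers $T_-<T_+$, starting from $T_-=0$ and $T_+=1+\max_au_a(\mathcal G)$. If $LP(T)$ is feasible at the midpoint $T$, replace $T_-$ by $T$. Otherwise replace $T_+$ by $T$. Each test takes polynomial time (Appendix A).

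By Lemma 7 we always have $T_+>\mathsf{OPT}$. When $T_+=T_-+1$, it follows that $T_-\ge\mathsf{OPT}$. This argument does not require feasibility to be monotone in $T$.

If $T_-=0$, any allocation is optimal. Otherwise $LP(T_-)$ is feasible, and Lemma 9 gives every agent at least $\mathsf{OPT}/(\alpha(1+\rho))$. Theorem 2(ii) gives the first claim. Theorem 2(i), together with the remark after its proof, gives the second. □

## 5 Conclusions

For XOS utilities, fairness in expectation can be converted into fairness in a single outcome at the cost of a constant factor and one good per agent. Several questions remain open.

The best possible fraction lies between $1/4$ and $1/2$, and we do not know how to reach $1/4$ in polynomial time. Both of our proofs use an additive function that supports the utility on a bundle, so neither gives a constant for general subadditive utilities. Finally, our guarantee for big goods weakens as the spread grows. Some dependence on the spread is unavoidable for the configuration LP, by the gap example of [2].

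## A LP Related Proofs

The arguments in this appendix are standard and are included for completeness.

**Solving the LPs.** The LP of Section 3.1 and the system $LP(T)$ each have $O(n+m)$ constraints besides nonnegativity. Their duals (for $LP(T)$, the Farkas alternative) therefore have $O(n+m)$ variables. In both cases, the only exponentially large family of dual constraints has the form
$$\lambda_au_a(S)-\sum_{g\in S}P_g\le\xi_a\qquad\forall a,S,$$
where $\lambda_a$, $P_g$, and $\xi_a$ are nonnegative.

If $\lambda_a=0$, the constraints for $a$ hold trivially. Otherwise a demand query at prices $P_g/\lambda_a$ finds the most violated one, and a clause query evaluates it. For $LP(T)$, we exclude big goods by pricing them above $u_a(\mathcal G)$. The ellipsoid method thus solves the dual while generating polynomially many constraints. Restricting the primal to the corresponding variables preserves its optimum, or its feasibility, and gives a solution of polynomial support.

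**Proof of Lemma 1.** Write $w_a$ for $w_{C_a}$. For each agent $a$, list its shares in decreasing order of $w_a(g)$. Cut this list into consecutive slots of total share 1, splitting a share between slots when necessary. The last slot may be incomplete.

The shares form a fractional matching between complete slots and goods that saturates every complete slot. Hence there is an integral matching, within its support, that saturates every complete slot. Give each agent the goods matched to its slots.

The good matched to a slot has $w_a$-value at least the total fractional value of the next slot. So the agent loses at most the fractional value of its first slot, which is at most $\max_gw_a(g)$. Finally, $\mu_aw_a$ is dominated by a clause of $a$. Thus $u_a(S)\ge\mu_a\sum_{g\in S}w_a(g)$ for every set $S$, and $\mu_a\max_gw_a(g)\le h_a$. The lemma follows. □

**Proof of Lemma 8.** Consider the bipartite graph of pairs $(a,g)$ with $y_{ag}>0$. On any cycle, alternately increase and decrease $y$ by a common amount until an edge disappears. This preserves the total of $y$ at every vertex. Repeating it, we may assume that the graph is a forest.

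Discard isolated goods, and root each tree at an agent. For each good with children, keep the child edge of largest $y$-value and delete its other child edges. The total at a good is at most 1, so each deleted edge has value at most $1/2$. In the resulting forest, every component is rooted at an agent and every good has degree one or two.

Suppose that a component contains a good of degree one. Re-root the component at that good and match each agent to its parent. Each good has at most one child, so this is a matching, and it covers all agents of the component.

Otherwise all goods of the component have degree two, and we declare its set of agents $Q$ to be a group. Counting edges shows that the component has $|Q|-1$ goods. The only deleted edge that can meet $Q$ joins the root of the component to its former parent. Therefore
$$|Q|-z(Q)=\sum_{a\in Q}\sum_gy_{ag}\le(|Q|-1)+\frac12,$$
and so $z(Q)\ge1/2$. Given any agent of $Q$, re-root the component at that agent and match each other agent to its parent good. This proves the second property. □
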